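\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\Lg}[2]{\ensuremath{\mathbf{#1}/\mathbf{#2}}}
\newcommand{\cc}[1]{\ensuremath{\mathrm{#1}}}
\newcommand{\Nm}{\mathcal{N}}

\begin{document}
\title{The Price of Knowing That One Knows:\\
Introspection for Non-Rigid Terms and the Agent Spectra of Term-Modal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In term-modal logic an introspection axiom can be postulated for variables, which are rigid, or for all terms, which need not be. We determine the effect of this choice in the agent sort of Achen's logic, where the number $n$ of agents is finite and fixed by an axiom. With the truth axiom and Hintikka's schema $K_t\phi\to K_tK_t\phi$ for all terms, consistency of quantifier-free formulas built from letters, constants and equality is \cc{EXPSPACE}-complete for every $n\geq4$. Adding the axiom that agents know who they are lowers this to \cc{PSPACE}.

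We then consider sentences with quantifiers and function symbols, and their spectra: the classes of finite structures on the agents with which they are consistent. The axioms $\mathbf B$, $\mathbf 4$ and $\mathbf 5$, taken for variables or for all terms, yield nine logics over $\mathbf T$. For five of them the spectra are exactly the classes in \cc{NP}. For $\mathbf{S4}$ they are exactly those in \cc{PSPACE} if $\mathbf 4$ is taken for variables, and exactly those in \cc{EXPSPACE} if it is taken for all terms. For the last two logics the spectra lie in \cc{NEXPTIME} and \cc{2EXPTIME} respectively, and include complete problems.
\end{abstract}

\begin{center}
\emph{``Know thyself.''}\\
-- Delphic maxim
\end{center}

\tableofcontents

\section{Introduction}

Hintikka \cite{Hintikka} holds that whoever knows something knows that he knows it, and writes the principle as $K_ap\to K_aK_ap$. But the subscript is a name, and a person may be ignorant of which names are his. The killer of Laius knows the answer to the riddle of the Sphinx. Since Oedipus has no idea that he is the killer, it hardly follows that the killer of Laius knows that the killer of Laius knows the answer.

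Achen's term-modal logic \cite{Achen} has rigid variables and non-rigid constants and function symbols, so it separates two readings:
\[
\forall x(K_x\phi\to K_xK_x\phi)\qquad\text{and}\qquad K_t\phi\to K_tK_t\phi .
\]
Achen shows that the first defines the transitive frames, that the second is invalid on them, and that Hintikka's ``knowing who'' proviso $\exists xK_a(x=a)$ restores the second for a constant $a$. This raises a question. What logic do we get if we postulate the second reading as it is written, without the proviso?

Another feature of \cite{Achen} gives us a way to measure the answer. The language does not depend on the set of agents, whose number is instead laid down by an axiom $\mathbf N$. A single sentence is therefore consistent with some numbers of agents and not with others. More generally, it is consistent with some finite structures on the agents, for instance social networks, and not with others. We call the class of these structures its \emph{spectrum}.

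Write $L/L'$ for the logic that has the axioms of $L$ for variables and those of $L'$ for all terms. With $L'\subseteq L$ among $\mathbf T,\mathbf B,\mathbf{S4},\mathbf{S5}$ there are nine such logics. Hintikka's principle in its second reading gives \Lg{S4}{S4}. For sentences of the agent sort, function symbols allowed, Theorem \ref{thm:class} establishes the following.

\begin{center}
\begin{tabular}{ll}
\hline
Logic & Spectra\\
\hline
\Lg{T}{T}, \Lg{B}{T}, \Lg{B}{B}, \Lg{S5}{T}, \Lg{S5}{S5} & exactly \cc{NP}\\
\Lg{S4}{T} & exactly \cc{PSPACE}\\
\Lg{S5}{B} & in \cc{NEXPTIME}, some complete\\
\Lg{S4}{S4} & exactly \cc{EXPSPACE}\\
\Lg{S5}{S4} & in \cc{2EXPTIME}, some complete\\
\hline
\end{tabular}
\end{center}

\noindent The gap between the two readings does not depend on quantifiers. Theorem \ref{thm:names} shows that, for each $n\geq4$, \Lg{S4}{S4} is \cc{EXPSPACE}-complete already for formulas made of letters, equations $a=b$ and operators $K_a$. With the proviso it is \cc{PSPACE}-complete. Since these two classes differ, the separation is unconditional.

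Term-modal logic is due to Fitting, Thalmann and Voronkov \cite{FTV}, whose terms are rigid. Non-rigid names for agents are studied in \cite{GH,Kooi,LAR,WS,WWS}. The closest work on decidability is that of Wang, Wei and Seligman \cite{WWS}, where frame conditions are placed on the agents and not on their names. For ordinary multi-agent $\mathbf{S4}$ the \cc{PSPACE} bounds are those of Ladner \cite{Ladner} and Halpern and Moses \cite{HM}. Classical spectra were characterized by Jones and Selman \cite{JS} and Fagin \cite{Fagin}. The first two rows of the table combine Fagin's theorem with familiar methods for bounded modal depth \cite{Halpern}. The main work lies in the last three rows, for which I know of no earlier bounds.

\subsection{A Survey of the Main Proof}

Under Hintikka's principle, the set of worlds that an agent considers possible is closed under the accessibility relation of every name the agent currently bears. Along a path in a tree these sets are nested, and they are entered and left like the entries of a stack (Lemma \ref{lem:tree}). A stack is a warning sign: modal logics given by regular grammars are in \cc{EXPTIME} \cite{Demri}, but context-free grammars can make them undecidable \cite{BGM}.

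For the upper bound we summarize a stack by the set of continuations it permits, as is done for pushdown games \cite{Wal}. Here the summaries can be taken to \emph{shrink} as the stack grows, and this gives exponential space (Section \ref{sec:upper}). For the lower bound we store an assignment to exponentially many Boolean variables on the stack. No formula can inspect an entry directly. However, by running repeatedly through the names in a set $z$, one removes entries until one containing all of $z$ is reached. This single operation serves both for writing and for reading (Section \ref{sec:lower}).

Sections 2 to 4 set up the framework, Section \ref{sec:others} treats the other eight logics, and Section \ref{sec:who} returns to knowing who.

\section{Language and Semantics}

We keep the agent sort of \cite{Achen} and leave out the object sort. With objects the logic contains classical first-order logic, and consistency is undecidable for every $n$.

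\begin{defn}[Language]
There are infinitely many function and relation symbols of each arity. Those of arity $0$ are \emph{constants} and \emph{letters}. Terms are built from variables by function symbols, and formulas are given by
\[
\phi::=t=s\mid Q(t_1,\dots,t_k)\mid\neg\phi\mid\phi\to\phi\mid\forall x\phi\mid K_t\phi .
\]
We put $P_t=\neg K_t\neg$. The \emph{depth} of a formula is the nesting depth of its operators $K_t$. A \emph{name formula} is built from letters and equations between constants by the connectives and operators $K_a$ with $a$ a constant.
\end{defn}

\begin{defn}[Model]
Let $A=\{0,\dots,n-1\}$. An \emph{$n$-agent model} consists of a non-empty set of worlds, a binary relation $R_\alpha$ on it for each $\alpha\in A$, and a first-order structure with universe $A$ for each world.
\end{defn}

Instead of valuations we use the members of $A$ as rigid terms, called \emph{numerals}. A \emph{closed} term or formula has no free variables but may contain numerals. A \emph{sentence} contains neither. Write $t^w$ for the value of a closed term at $w$, write $R_\alpha[w]$ for the set of $R_\alpha$-successors of $w$, and define the relation $R_t$ by
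\[
R_t[w]=R_{t^w}[w].
\]
Then $K_t\psi$ is true at $w$ iff $\psi$ is true throughout $R_t[w]$. The other clauses are classical.

\begin{defn}[Cone]
A \emph{cone} is a pair $(w,\alpha)$. Its \emph{names} are the closed terms $t$ with $t^w=\alpha$. When we speak of membership in cones or inclusion between them, we mean the sets $R_\alpha[w]$.
\end{defn}

The relations $R_t$ are all transitive iff (Tr) holds, and all symmetric iff (Sy) holds:
\begin{itemize}
\item[(Tr)] if $u\in R_\alpha[w]$ and $(w,\alpha)$, $(u,\beta)$ share a name, then $R_\beta[u]\subseteq R_\alpha[w]$;
\item[(Sy)] if $u\in R_\alpha[w]$ and $(w,\alpha)$, $(u,\beta)$ share a name, then $w\in R_\beta[u]$.
\end{itemize}
Both are trivial for $u=w$, since a shared name then forces $\alpha=\beta$.

\section{Nine Axiomatic Systems}

Consider the schemas
\[
\begin{array}{llll}
\mathbf T: & K_t\phi\to\phi, & \qquad\mathbf B: & \phi\to K_tP_t\phi,\\
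\mathbf 4: & K_t\phi\to K_tK_t\phi, & \qquad\mathbf 5: & P_t\phi\to K_tP_t\phi.
\end{array}
\]
Given $\mathbf T$, schema $\mathbf 5$ is equivalent to $\mathbf B$ together with $\mathbf 4$. So the combinations containing $\mathbf T$ are the systems $\mathbf T,\mathbf B,\mathbf{S4},\mathbf{S5}$. An \emph{$L$-relation} is, accordingly, a reflexive relation, a reflexive and symmetric one, a preorder, or an equivalence.

\begin{defn}[The logics $L/L'$]
Let $L'\subseteq L$ be among these four systems. The logic $L/L'$ for $n$ agents has as axioms all formulas valid in all $n$-agent models, the schemas of $L$ with $t$ a variable, and the schemas of $L'$ with $t$ any term. Its rules are modus ponens, necessitation and generalization.\footnote{The valid formulas play the role of Achen's basic system with axiom $\mathbf N$. We take them wholesale because the version of that system in \cite{LAR} omits a valid principle about equality \cite{Sawasaki}.} An \emph{$L/L'$-model} is a model in which every $R_\alpha$ is an $L$-relation and every $R_t$ is an $L'$-relation.
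\end{defn}

The condition $L'\subseteq L$ loses nothing, as variables are terms.

\begin{prop}[Soundness and Completeness]\label{prop:compl}
A sentence is consistent in $L/L'$ for $n$ agents iff it is true at a world of an $n$-agent $L/L'$-model.
\end{prop}

\begin{proof}
Each $K_t$ is the box of $R_t$, which gives soundness. Let $\phi$ be consistent. The universal closures of the axioms, prefixed by any number of copies of $\forall xK_x$, are theorems. As all valid formulas are theorems too, any finitely many of these sentences are satisfiable together with $\phi$. By compactness, applied to the standard translation into first-order logic, all of them hold together with $\phi$ at some world. Discard the worlds not reachable from it. Now all closed instances of axioms are true everywhere.

Enlarge $R_\alpha$ to the set of all $(w,u)$ such that $\psi$ is true at $u$ whenever $\psi$ is closed and $K_\alpha\psi$ is true at $w$. By induction on formulas no truth value changes. Now $wR_tu$ holds iff $\psi$ is true at $u$ whenever $K_t\psi$ is true at $w$. So, as in a canonical model, the instances of $\mathbf T$, $\mathbf B$ and $\mathbf 4$ for $t$ make $R_t$ reflexive, symmetric and transitive respectively.
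\end{proof}

\begin{defn}[Spectrum]
Let $\tau$ be a finite relational vocabulary and $\phi$ a sentence, which may use further symbols. The \emph{$L/L'$-spectrum} of $\phi$ consists of the finite $\tau$-structures that are isomorphic to the $\tau$-part of a world satisfying $\phi$ in some $L/L'$-model. A logic \emph{captures} a complexity class if, for every $\tau$, its spectra are exactly the isomorphism-closed classes of finite $\tau$-structures in that class.
\end{defn}

As usual, a structure with $n$ elements is coded by a word whose length is at least $n$ and polynomial in $n$. For empty $\tau$, the spectrum amounts to the set of $n$ for which $\phi$ is consistent.

\section{Three Preparatory Lemmas}

Fix a sentence $\phi$ of depth $d$. Only the symbols of $\phi$ and $\tau$ matter, since all other function symbols can be given the constant value $0$ without making any new cones share a name. Constants in $O$-terms may depend on $\phi$ and $\tau$. Let $\Nm$ be the set of closed terms with at most $n^2$ distinct subterms.

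\begin{lem}[Short Names]\label{lem:short}
We have $|\Nm|\leq2^{O(n^3)}$. If two cones share a name, they share one in $\Nm$. Whether they do can be decided in polynomial time from the structures at the two worlds.
\end{lem}

\begin{proof}
A member of $\Nm$ is described by a list of at most $n^2$ symbols, each with a bounded number of pointers to earlier ones. This gives the bound. The pairs $(t^w,t^u)$ form the subalgebra of the product of the two structures generated by the diagonal. Generate its at most $n^2$ elements one at a time, and give each a term built from the terms given to earlier ones.
\end{proof}

Let $\Psi$ be the set of closed instances of those $\psi$ for which some $K_t\psi$ is a subformula of $\phi$. Its size is polynomial in $n$.

\begin{defn}[Type]
A \emph{type} $p$ consists of a structure on $A$ and sets $\Gamma_\alpha(p)\subseteq\Psi$ for $\alpha\in A$. It evaluates the closed instances of subformulas of $\phi$ classically, counting $K_t\psi$ as true iff $\psi\in\Gamma_{t^p}(p)$. We require all members of all $\Gamma_\alpha(p)$ to be true in $p$. The type \emph{of a world} $w$ in a reflexive model has the structure of $w$, and $\Gamma_\alpha$ is the set of members of $\Psi$ true throughout $R_\alpha[w]$.
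\end{defn}

\begin{lem}[Truth]\label{lem:truth}
Suppose each world $w$ of a reflexive model is labelled by a type $p_w$ having the structure of $w$. Suppose that, for all $\psi\in\Psi$, we have $\psi\in\Gamma_\alpha(p_w)$ iff $\psi$ is true in $p_u$ for all $u\in R_\alpha[w]$. Then $p_w$ is the type of $w$, and the two agree on all closed instances of subformulas of $\phi$.
\end{lem}

\begin{proof}
Induction on formulas. The hypothesis is the modal step.
\end{proof}

For the lower bounds we use Fagin's theorem \cite{Fagin}: an isomorphism-closed class of finite structures is in \cc{NP} iff it consists of the reducts of the finite models of a first-order sentence with additional relation symbols. Let $<$ be a binary relation symbol. If $<$ is a linear order at $w$, the \emph{table} of a formula $\theta(\bar x)$ at $w$ lists its truth values in lexicographic order. A \emph{test} is a polynomial-time predicate of the tables of a fixed finite list of formulas.

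\begin{lem}[Tests]\label{lem:tests}
For each test $\Pi$ there is a sentence $[\Pi]$, with fresh relation symbols, that is true only at worlds where $<$ is a linear order and $\Pi$ is passed. In any model the fresh symbols can be interpreted so that it is true at all such worlds.
\end{lem}

\begin{proof}
Apply Fagin's theorem to the ordered structures that pass the test, with a relation symbol for each table. Then substitute the formulas for these symbols. Their arguments are variables, so the substitution respects truth.
\end{proof}

Fresh relation symbols create no terms, so they do not affect (Tr) or (Sy).

A \emph{register} is a relation symbol $Z$, read as a bit string of polynomial length. Agent $\alpha$ \emph{knows} a bit of $Z$ at $w$ if the bit keeps its value throughout $R_\alpha[w]$. A test can read this off the tables of $K_yZ(\bar x)$ and $K_y\neg Z(\bar x)$. In the same way it can read the values of function symbols, and whether an agent \emph{considers possible} a world with given letters and a given bit of a register.

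Let $\mathit{Rig}$ say that every agent knows $<$ and the relations in $\tau$. Our sentences will have the form
\begin{equation}\label{eq:form}
[\Pi_0]\wedge\mathit{Rig}\wedge K_0\big([\Pi_1]\wedge\mathit{Rig}\wedge\forall yK_y[\Pi_2]\big),
\end{equation}
where $K_0\chi$ abbreviates ``the $<$-least agent knows $\chi$''. The test $\Pi_2$ is trivial unless mentioned. If \eqref{eq:form} holds at $w_0$, then $<$ and the input $\tau$-structure are the same wherever a test is applied, and we may rename the agents so that $<$ is the natural order. In the models we build, $<$ and the input are the same at all worlds.

Finally, finitely many isomorphism types can be added to or removed from a spectrum by first-order means, since a single reflexive world is a model of all nine logics. So we may assume that $n$ is large.

\section{Hintikka's Principle: The Upper Bound}\label{sec:upper}

\subsection{Trees and Stacks}

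Consider a rooted tree whose nodes carry structures on $A$ and whose edges are labelled by agents. We give each node a \emph{stack}, a finite sequence of cones. The root has the empty stack. The stack of an $\alpha$-child of $w$ is obtained from that of $w$ as follows:
\begin{quote}
remove entries from the top until the top entry shares a name with $(w,\alpha)$ or the stack is empty, and then push $(w,\alpha)$.
\end{quote}
Let $R_\alpha[w]$ consist of $w$ and all nodes whose stack contains $(w,\alpha)$.

\begin{lem}[Tree]\label{lem:tree}
The result is an \Lg{S4}{S4}-model.
\end{lem}

\begin{proof}
The relations are reflexive, so it suffices to check (Tr). Let $u\in R_\alpha[w]$ and $s\in R_\beta[u]$, where $(w,\alpha)$ and $(u,\beta)$ share a name. We may assume $u\neq w$ and $s\neq u$. Then $(w,\alpha)$ is on the stack of $u$, and it is not removed when $(u,\beta)$ is pushed. The part below $(u,\beta)$ is the same in every stack containing that entry. So $(w,\alpha)$ is on the stack of $s$.
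\end{proof}

\subsection{Views}

\begin{defn}[View]
The \emph{view} of $\alpha$ in a type $p$ is the pair $(N,\Gamma)$, where $N=\{t\in\Nm:t^p=\alpha\}$ and $\Gamma=\Gamma_\alpha(p)$. The view of a cone $(w,\alpha)$ is that of $\alpha$ in the type of $w$. Let $V$ be the set of all views. A set $Y\subseteq V$ \emph{supports} $\Gamma$ if for each $\psi\in\Psi\setminus\Gamma$ there is a type that makes $\Gamma$ true and $\psi$ false and has all its $n$ views in $Y$.
\end{defn}

\begin{defn}[Good pair]
The \emph{good pairs} form the largest set of pairs $(v,X)$, with $v=(N,\Gamma)\in V$ and $X\subseteq V$, such that for each of them there is $Y\subseteq X$ satisfying:
\begin{enumerate}
\item[(a)] $Y$ supports $\Gamma$;
\item[(b)] if $v'=(N',\Gamma')\in Y$ and $N\cap N'\neq\emptyset$, then $\Gamma\subseteq\Gamma'$ and $(v',Y)$ is good.
\end{enumerate}
We call such a $Y$ a \emph{certificate} for $(v,X)$.
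\end{defn}

\begin{prop}[Realization]\label{prop:real}
A type $p$ is the type of a world in an \Lg{S4}{S4}-model iff there is $X_0\subseteq V$ containing the views of $p$ such that $(v,X_0)$ is good for every $v\in X_0$.
\end{prop}

\begin{proof}
Suppose $p$ occurs in a model. For a finite sequence $\sigma$ of cones $C_1\supseteq\dots\supseteq C_r$, let $\mathrm{Av}(\sigma)$ be the set of views of those cones $D$ such that $D\subseteq C_i$ whenever $D$ and $C_i$ share a name. Call a pair \emph{realized} if it has the form $(\text{view of }D,\mathrm{Av}(\sigma))$, where $\sigma D$ is again a decreasing sequence. We show that $Y=\mathrm{Av}(\sigma D)$ satisfies the conditions on a certificate with ``realized'' in place of ``good''. By maximality, all realized pairs are then good.

Clearly $Y\subseteq\mathrm{Av}(\sigma)$. Let $(N,\Gamma)$ be the view of $D$. If $\psi\in\Psi\setminus\Gamma$, then $\psi$ fails at some $u\in D$, and $\Gamma$ holds at $u$. As $u$ lies in every member of $\sigma D$, (Tr) puts all views of $u$ into $Y$. This is (a). If $v'=(N',\Gamma')\in Y$ and $N\cap N'\neq\emptyset$, then $v'$ is the view of a cone $D'\subseteq D$. Hence $\Gamma\subseteq\Gamma'$, and $(v',Y)$ is realized. This is (b). Now take for $X_0$ the value of $\mathrm{Av}$ on the empty sequence, which is the set of views of all cones.

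Conversely, let $X_0$ be given. We build a tree of types with root $p$, with stacks as in Lemma \ref{lem:tree}. Each cone receives a certificate for a good pair whose first member is its view. We maintain two invariants.
\begin{enumerate}
\item[(i)] If a stack has views $(N_i,\Gamma_i)$ and certificates $Y_i$ for $i=1,\dots,r$, counted from the bottom, then $\Gamma_1\subseteq\dots\subseteq\Gamma_r$ and $X_0\supseteq Y_1\supseteq\dots\supseteq Y_r$.
\item[(ii)] The type of a node with this stack makes $\Gamma_r$ true and has its views in $Y_r$. Here $\Gamma_0=\emptyset$ and $Y_0=X_0$.
\end{enumerate}
Let $w$ be such a node and let $v=(N,\Gamma)$ be the view of $\alpha$ in its type. Let $j$ be the largest index with $N_j\cap N\neq\emptyset$, or $0$ if there is none. By Lemma \ref{lem:short}, exactly the first $j$ entries remain when $(w,\alpha)$ is pushed. We have $v\in Y_r\subseteq Y_j$. So $(v,Y_j)$ is good and $\Gamma_j\subseteq\Gamma$, by (b) if $j>0$ and by the hypothesis on $X_0$ if $j=0$. Give $(w,\alpha)$ a certificate $Y$ for $(v,Y_j)$. For each $\psi\in\Psi\setminus\Gamma$ give $w$ an $\alpha$-child whose type is supplied by (a). The invariants are preserved.

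By Lemma \ref{lem:tree} we obtain an \Lg{S4}{S4}-model. If $\psi\in\Gamma$, then $\psi$ is true in the type of $w$ by the definition of a type, and in the types of all other members of $R_\alpha[w]$ by (i) and (ii). If $\psi\in\Psi\setminus\Gamma$, it is false in the type of an $\alpha$-child. So Lemma \ref{lem:truth} applies.
\end{proof}

\begin{prop}[Exponential Space]\label{prop:upper}
Every \Lg{S4}{S4}-spectrum is in \cc{EXPSPACE}. For each $n$, so is the set of name formulas consistent in \Lg{S4}{S4} for $n$ agents.
\end{prop}

\begin{proof}
Put $G(X)=\{v:(v,X)\text{ is good}\}$. Since certificates for $(v,X)$ are subsets of $X$, the set $G(X)$ is the largest $Z$ such that each $v\in Z$ has a $Y\subseteq X$ satisfying (a) and (b), where ``$(v',Y)$ is good'' is read as $v'\in G(Y)$ if $Y\neq X$, and as $v'\in Z$ if $Y=X$.

Compute $Z$ by deleting views from $V$, running through all $Y$ and recomputing $G(Y)$ recursively whenever it is needed. The recursion has depth at most $|V|+1$, and each level stores a bounded number of subsets of $V$. Condition (a) is checked by running through all types. In both problems a type has polynomial size, so $|V|$ is at most exponential, and so is $|\Nm|$. It remains to run through all $X_0$ and all types that make $\phi$ true and have the required $\tau$-part.
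\end{proof}

\section{Hintikka's Principle: The Lower Bound}\label{sec:lower}

Exponential space equals alternating exponential time \cite{CKS}. Write down the choices of an alternating machine, followed by the usual Cook--Levin tableau of the resulting computation. This shows that a problem in \cc{EXPSPACE} assigns to each input a quantified Boolean formula $\Phi$, true iff the input is accepted, of the following kind.
\begin{itemize}
\item For some polynomially bounded $m\geq2$ and $M=2^m-1$, the variables are $x_1,\dots,x_M$, quantified in this order. The matrix is a conjunction of $2^m$ clauses.
\item Given the input and indices in binary, one can compute in polynomial time the number $m$, the quantifier of $x_i$, and whether the literal ``$x_i=c$'' occurs in a given clause.
\end{itemize}
The existential variables are owned by \emph{Prover} and the universal ones by \emph{Refuter}.

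\subsection{The Construction}

We use the agents $0,1,2,3$ and $2m+4$ closed terms, called \emph{labels}:
\[
a_{l,b}\quad(1\leq l\leq m,\ b\in\{0,1\}),\qquad \mathit{val}_0,\ \mathit{val}_1,\qquad e_1,\ e_2 .
\]
They are terms $f(\bar\alpha)$ for one function symbol $f$ of sufficiently large arity and distinct tuples $\bar\alpha$ of numerals $\geq4$. If $0\leq i\leq M$ has binary digits $i_1\dots i_m$, with $i_m$ least significant, put $\langle i\rangle=\{a_{1,i_1},\dots,a_{m,i_m}\}$.

We next describe a controller that works in \emph{rounds}. Its states are strings of polynomial length. Apart from a \emph{losing} state, each state $s$ has an agent $\alpha(s)$ and a set $J(s)$ of labels. A round begins in a fixed state \emph{hub}. It consists of \emph{step states}, with agents $1,2,1,2,\dots$ in turn, followed by one \emph{push} or \emph{exit} state. A step state $s$ has an owner, who chooses between two successors $s^0$ and $s^1$. A round has three parts.
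\begin{enumerate}
\item \emph{Selection.} Choices are made one bit per step, and $J(s)=\{e_{\alpha(s)}\}$. Refuter chooses either an index $i\in\{1,\dots,M\}$ or a clause.
\begin{itemize}
\item In the first case, a \emph{write round}, the owner of $x_i$ chooses a bit $c$. Put $z=\langle i-1\rangle$.
\item In the second case, a \emph{check round}, Prover chooses a pair $(i,c)$. The losing state is entered unless ``$x_i=c$'' occurs in the clause. Put $z=\langle i\rangle\cup\{\mathit{val}_{1-c}\}$.
\end{itemize}
\item \emph{Sweep.} There are $M$ passes. A pass has one step for each $t\in z$, with $J(s)=\{t\}$, in a fixed order that ends with the label of the form $a_{m,b}$. Here $s^0=s^1$.
\item \emph{End.} A write round ends in a push state with agent $3$ and labels $\langle i\rangle\cup\{\mathit{val}_c,e_1,e_2\}$. A check round ends in an exit state with agent $3$ and no labels.
\end{enumerate}
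All this is computable in polynomial time from the state and the input. Since $m\geq2$, and $i-1$ and $i$ differ in their last digit, we have:
\begin{itemize}
\item[$(*)$] consecutive states of a round have different agents and disjoint sets of labels.
\end{itemize}

Take registers $S,Z_1,Z_2$, a letter $\mathit{out}$, and letters $\mathit{new}$ and $(j,b)$ for $j\in\{1,2\}$, $b\in\{0,1\}$. The last five are called \emph{tags}. The test $\Pi_0$ says that all labels denote $0$ and that $0$ considers $\mathit{new}$ possible. The test $\Pi_1$ says that $\mathit{out}$ is false, that at most one tag is true, and that if one is true then:
\begin{enumerate}
\item[(H1)] $S$ holds a state $s$ other than the losing one, and all labels in $J(s)$ denote $\alpha(s)$;
\item[(H2)] if the tag is $\mathit{new}$, then $s$ is the hub; if it is $(j,b)$, then $s$ is the $b$-successor of the state in $Z_j$;
\item[(H3)] if $s$ is a step state with agent $j$, then $Z_j$ holds $s$, $j$ knows $Z_j$, and $j$ considers $(j,b)$ possible for both $b$ if Refuter owns $s$ and for some $b$ otherwise;
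\item[(H4)] agent $3$ considers $\mathit{new}$ possible if $s$ is a push state, and considers $\mathit{out}$ possible if $s$ is an exit state.
\end{enumerate}
Let $\phi$ be the sentence \eqref{eq:form} for these tests.

\subsection{Correctness}

\begin{lem}[From Models to Strategies]\label{lem:sound}
If $\phi$ holds, with the given input, at a world $w_0$ of an \Lg{S4}{S4}-model, then $\Phi$ is true.
\end{lem}

\begin{proof}
Call a set $C$ of worlds \emph{closed under} $t$ if $R_t[u]\subseteq C$ for all $u\in C$. By (Tr), a cone is closed under each of its names. In particular $C_0=R_0[w_0]$ is closed under all labels, and $\Pi_1$ holds throughout $C_0$.

Let $w\in C_0$ be a tagged world in a step state $s$. By (H1), the worlds demanded by (H3) lie in $R_t[w]$ for the label $t\in J(s)$, hence in $C_0$. By (H2) they are in the states $s^b$. So from any world of $C_0$ tagged $\mathit{new}$ we can run a round inside the model. We may make Refuter's choices as we please, the model supplies Prover's, and the losing state is never reached.

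Prover evaluates $\Phi$ as follows. When $x_1,\dots,x_i$ have received values, he has cones $C_0\supseteq C_1\supseteq\dots\supseteq C_i$ and a world $h_i\in C_i$ tagged $\mathit{new}$. For $1\leq l\leq i$, the cone $C_l$ is closed under the terms in
\[
\langle l\rangle\cup\{\mathit{val}_{x_l},e_1,e_2,3\}.
\]
The world $h_0$ is given by $\Pi_0$. To proceed, run the write round for $i+1$ from $h_i$. If $x_{i+1}$ is universal, feed in the opponent's value. Otherwise play the value that the model supplies. All steps of this round have their label in $\langle i\rangle\cup\{e_1,e_2\}$, so its push world $w$ lies in $C_i$. Put $C_{i+1}=R_3[w]=R_{e_1}[w]\subseteq C_i$. This cone has the required names by (H1), and it contains a world $h_{i+1}$ by (H4).

At the end, $h_M$ lies in every $C_i$. Take any clause and run its check round from $h_M$. The model supplies a literal ``$x_i=c$'' of the clause. Suppose $x_i=1-c$. Then $C_i$ is closed under all labels used in the round, so the exit world lies in $C_i$. As $C_i$ is closed under $3$, (H4) gives a world in $C_i\subseteq C_0$ where $\mathit{out}$ is true. This contradicts $\Pi_1$. So every clause is satisfied.
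\end{proof}

\begin{lem}[From Strategies to Models]\label{lem:complete}
If $\Phi$ is true, then $\phi$ holds, with the given input, at a world of an \Lg{S4}{S4}-model.
\end{lem}

\begin{proof}
Fix a winning strategy for Prover. A \emph{play} is an assignment to $x_1,\dots,x_M$ that conforms to it, so every play satisfies all clauses. Prover runs the controller with a current play $x$ in mind, initially an arbitrary one.
\begin{itemize}
\item In a check round he chooses a literal true in $x$.
\item In a write round for an existential $x_i$ he chooses its value in $x$.
\item In a write round for a universal $x_i$ he replaces $x$ by a play that agrees with $x$ below $i$ and has Refuter's value at $i$.
\end{itemize}

Build a tree as follows. The untagged root has one $0$-child, tagged $\mathit{new}$ and in the hub state. A node in a step state $s$ with agent $j$ has a $j$-child with tag $(j,b)$ and state $s^b$ for both $b$ or for Prover's choice, according to the owner. The node and these children have $s$ in $Z_j$. There is no conflict here, since the agents alternate. A push node has one $3$-child, tagged $\mathit{new}$, where the next round begins. An exit node has one untagged $3$-child, which is a leaf, and $\mathit{out}$ is true just at these leaves.

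At a node in state $s$ the labels in $J(s)$ denote $\alpha(s)$. All other values of $f$, at all nodes, are $0$. Since $f$ only takes values below $4$, every closed term other than a numeral or a label denotes $0$ everywhere. So the names of the cone $(w,\alpha(s))$ at a node in state $s$ are exactly the numeral $\alpha(s)$ and the members of $J(s)$. Turn the tree into a model by Lemma \ref{lem:tree}.

Call the entry pushed at the root the \emph{base}. Its names include all labels, but none of $1,2,3$. Call the entries pushed at step nodes \emph{temporary} and those pushed at push nodes \emph{permanent}. By $(*)$, a temporary entry is removed at the very next edge. We claim that at the start of each round the stack consists of the base followed by permanent entries for pairs $(i,c)$, with strictly increasing $i$ and with $x_i=c$ in the current play.

This is true in the first round. Suppose it is true at the start of some round. The base is not removed by any step or push edge, as these have labels. The selection removes no permanent entry, because each has the names $e_1,e_2$. In a pass of the sweep, the topmost permanent entry is removed if its names do not include all of $z$, and it stays otherwise. There are at most $M$ permanent entries. So after the sweep either none is left, or the names of the topmost one include $z$.

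In a write round for $i$, the remaining permanent entries therefore have indices at most $i-1$, and they agree with the updated play. The push edge has the name $e_1$, so it keeps them and adds the entry for $(i,c)$. This proves the claim for the next round.

In a check round we have $x_i=c$, so no permanent entry has all of $\langle i\rangle\cup\{\mathit{val}_{1-c}\}$ among its names. Hence none is left after the sweep. The exit edge has the sole name $3$, so it removes the temporary entry and the base.

It follows that the $0$-cone of the root consists of all nodes except those where $\mathit{out}$ is true. For a step node $w$ with agent $j$, the set $R_j[w]$ consists of $w$ and its children, so $j$ knows $Z_j$. The other parts of $\Pi_0$ and $\Pi_1$ hold by construction, and Lemma \ref{lem:tests} finishes the proof.
\end{proof}

\begin{thm}[Hintikka's Principle]\label{thm:H}
The logic \Lg{S4}{S4} captures \cc{EXPSPACE}.
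\end{thm}

\begin{proof}
Combine Proposition \ref{prop:upper} with Lemmas \ref{lem:sound} and \ref{lem:complete}. The sentence $\phi$ depends only on the problem, and acceptance of a structure does not depend on the order $<$ used to code it.
\end{proof}

\section{The Other Eight Logics}\label{sec:others}

\subsection{Small Models}

\begin{lem}[Small Models]\label{lem:small}
Suppose $\phi$ holds at a world $w_0$ of an $n$-agent model of \Lg{T}{T}, \Lg{B}{T}, \Lg{B}{B}, \Lg{S5}{T} or \Lg{S5}{S5}. Then it holds at a world with the same structure in a model of the same logic with $n^{O(1)}$ worlds. The same is true for \Lg{S5}{B} with $2^{O(n^4)}$ worlds.
\end{lem}

\begin{proof}
Each new world $x$ will be a copy of an old world $h(x)$, with the same structure. By a formula we mean a closed instance of a subformula of $\phi$.

For the first three logics, build a tree of height $d$ from a copy of $w_0$. If $x$ has height less than $d$, $\psi\in\Psi$, and $K_\alpha\psi$ fails at $h(x)$, give $x$ a child that copies a world of $R_\alpha[h(x)]$ where $\psi$ fails. Put $xR_\alpha y$ iff $x$ and $y$ are equal or adjacent and $h(x)R_\alpha h(y)$. Reflexivity, symmetry and (Sy) are inherited. By induction on formulas, a node $x$ of height $j$ agrees with $h(x)$ on formulas of depth at most $d-j$.

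For the other three logics, a \emph{class} is a pair $(\alpha,C)$ with $C$ an equivalence class of $R_\alpha$. For \Lg{S5}{B} and \Lg{S5}{S5}, call $(\alpha,C)$ and $(\beta,D)$ \emph{linked} if there are $w,u\in C\cap D$ and $t\in\Nm$ with $t^w=\alpha$ and $t^u=\beta$. For \Lg{S5}{T}, no classes are linked.

Given $(\alpha,C)$, $t$ and $\beta$, there is at most one such $D$. Indeed, if $(w,u)$ and $(w',u')$ are two witnessing pairs, then $wR_\alpha u'$, so $u'R_\beta w$ by (Sy). Hence a class is linked to at most $n|\Nm|$ others. For \Lg{S5}{S5}, (Tr) shows that linked classes have $C=D$, so a connected set of classes has at most $n$ members. The links among the $n$ classes of a single world partition $A$ into connected \emph{components}.

Each new world gets a rank, and some of its components are \emph{placed} in \emph{sheets}. Start with a copy of $w_0$ of rank $d$. For each new world $x$ of rank $j\geq1$ and each component $I$ of $h(x)$ that $x$ has not yet placed, do the following.
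\begin{itemize}
\item Open a new sheet and let $x$ place $I$ in it.
\item For a class $K$, let $\mathrm{dist}(K)$ be its link distance from the classes of $h(x)$ for the agents in $I$. Put $\rho(K)=j-\lceil\mathrm{dist}(K)/n\rceil$.
\item For each $K=(\alpha,C)$ with $\rho(K)\geq1$ and each $\psi\in\Psi$ that fails somewhere in $C$, add a copy $y$ of such a world. Let $y$ place the component of $\alpha$ in this sheet. Its rank is the minimum of $j-1$ and the values of $\rho$ on the classes of $h(y)$ in that component.
\end{itemize}
The classes in one component are at distance less than $n$ from each other, so their values of $\rho$ differ by at most $1$. Hence, whenever $y$ places $\alpha$ in a sheet and $K$ is the $\alpha$-class of $h(y)$,
\begin{equation}\label{eq:rank}
\rho(K)-1\leq\mathrm{rank}(y)\leq\rho(K).
\end{equation}
Put $xR_\alpha y$ iff $x=y$, or $x$ and $y$ place $\alpha$ in the same sheet and $h(x)R_\alpha h(y)$. This is an equivalence relation.

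Each $x$ agrees with $h(x)$ on formulas of depth at most $\mathrm{rank}(x)$. In the modal step of the induction $\mathrm{rank}(x)\geq1$, so $x$ places every agent. By \eqref{eq:rank}, each of its classes has $\rho\geq1$ and was supplied with witnesses, and all successors of $x$ have rank at least $\mathrm{rank}(x)-1$.

For \Lg{S5}{B} and \Lg{S5}{S5}, suppose $x\neq y$, $xR_\alpha y$, and $(x,\alpha)$ and $(y,\beta)$ share a name. By (Sy) in the old model, $h(x)$ and $h(y)$ have the same $\beta$-class, and it is linked to their $\alpha$-class. So both place $\beta$ in the same sheet as $\alpha$, and $yR_\beta x$. This is (Sy). For \Lg{S5}{S5} the two classes have the same worlds, so every copy of one of these worlds has $\alpha$ and $\beta$ in one component. Hence $R_\beta[y]=R_\alpha[x]$, which gives (Tr).

A sheet has at most $n$ classes with $\rho\geq1$ for \Lg{S5}{T} and \Lg{S5}{S5}, and at most $n(n|\Nm|+1)^{nd}=2^{O(n^4)}$ for \Lg{S5}{B}. Each contributes at most $|\Psi|$ worlds. Each world opens at most $n$ sheets, and sheets are nested at most $d$ deep. The bounds follow.
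\end{proof}

\begin{prop}[\cc{NP}]\label{prop:np}
Each of \Lg{T}{T}, \Lg{B}{T}, \Lg{B}{B}, \Lg{S5}{T} and \Lg{S5}{S5} captures \cc{NP}.
\end{prop}

\begin{proof}
Guess a small model and verify it, using Lemma \ref{lem:short} for (Sy) and (Tr). The converse is Fagin's theorem, applied in one-world models.
\end{proof}

\subsection{Positive Introspection for Variables}

\begin{prop}[\cc{PSPACE}]\label{prop:pspace}
The logic \Lg{S4}{T} captures \cc{PSPACE}.
\end{prop}

\begin{proof}
Take letters for the atoms $Q(\bar\alpha)$ and $f(\bar\alpha)=\beta$. Expand quantifiers into conjunctions, and eliminate terms by distinguishing cases on their values. Add the diagram of the input. Under every sequence of at most $d$ boxes, say that each function has exactly one value at each argument. For fixed $\phi$ this is a formula of propositional $\mathbf{S4}_n$ of polynomial size, satisfiable iff the input is in the spectrum. The tableau procedure of \cite{HM} decides satisfiability in space polynomial in the number of subformulas, whatever the number of modalities.

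For the converse we follow Ladner \cite{Ladner}. From the input one computes in polynomial time a quantified Boolean formula with, say, $m$ variables. Let $\Pi_1$ say the following.
\begin{itemize}
\item For some binary word $s$ of length at most $m$, the register $Z$ holds the set $\{(l,s_l):1\leq l\leq|s|\}$, and $Z'$ holds just the last of these pairs, if any.
\item Every pair in $Z$ stays in $Z$ throughout the $0$-cone.
\item If $|s|=m$, then $s$ satisfies the matrix. Otherwise $0$ considers $(|s|+1,b)\in Z'$ possible for both $b$ or for some $b$, according to the next quantifier.
\end{itemize}
Let $\Pi_0$ say that $s$ is empty. In a model of \eqref{eq:form}, the demanded world carries the word $sb$, and by transitivity it passes $\Pi_1$. So the formula is true. Conversely, the tree of a winning strategy is a model, with $R_0$ the prefix order and all other relations the identity.
\end{proof}

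\subsection{Symmetry for Terms}

In this subsection and the next, the input structures are words, padded so that $n$ is as large a polynomial as the construction needs.

\begin{prop}[\cc{NEXPTIME}]\label{prop:nexp}
Every \Lg{S5}{B}-spectrum is in $\cc{NTIME}(2^{O(n^4)})$, and one of them is \cc{NEXPTIME}-complete.
\end{prop}

\begin{proof}
The upper bound follows from Lemma \ref{lem:small}. The following problem is \cc{NEXPTIME}-complete \cite{PRA}. Given a Boolean formula $F(p,q)$ in variables $p_1,\dots,p_m,q_1,\dots,q_r$ and sets $I_1,\dots,I_r\subseteq\{1,\dots,m\}$, can each $q_h$ be chosen as a function of the bits of $p$ in $I_h$ so that $F$ holds for all $p$?

Put $I_0=\{1,\dots,m\}$, and let $p_{h,i}$ be the bit of $p$ at the $i$-th position of $I_h$. Take distinct non-zero agents $\alpha_{h,i}$ and $\delta_{h,i,b}$ for $0\leq h\leq r$, $1\leq i\leq|I_h|$ and $b\in\{0,1\}$, and put $\alpha_{h,0}=0$. Worlds carry registers $p,q$ and a flag $\varepsilon\in\{0,1\}$. The test $\Pi_2$ says of a unary $f$ that
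\[
f(\delta_{h,i,b})=\alpha_{h,\,i-1+\varepsilon}\quad\text{if }p_{h,i}=b,
\]
and that $f$ fixes its argument in all other cases. The test $\Pi_0$ is trivial, and $\Pi_1$ says:
\begin{itemize}
\item $F(p,q)$ holds, and $\alpha_{h,|I_h|}$ knows $q_h$ for $h\geq1$;
\item $\alpha_{0,i}$ knows $p_1,\dots,p_i$ and considers possible a world with the opposite flag; if $i<m$, it does so for each value of $p_{i+1}$.
\end{itemize}

Take a model of \eqref{eq:form}, and let $C$ be the $0$-class of $w_0$. Suppose $w,u$ pass $\Pi_2$, have opposite flags, and agree on the first $i$ positions of $I_h$. For $1\leq l\leq i$, the term $f(\delta_{h,l,p_{h,l}})$ denotes $\alpha_{h,l-1}$ at one of them and $\alpha_{h,l}$ at the other. By (Sy), one of these agents relates $w$ and $u$ iff the other does. Thus
\begin{equation}\label{eq:link}
wR_0u\iff wR_{\alpha_{h,i}}u .
\end{equation}
With $h=0$, this shows that the worlds demanded by $\Pi_1$ lie in $C$. Fixing one bit after another, we find that every pair $(p,\varepsilon)$ occurs in $C$. With $h\geq1$, \eqref{eq:link} shows that two worlds of $C$ that have opposite flags and agree on $I_h$ also agree on $q_h$. For equal flags the same follows by passing through a third world. So the required functions exist.

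Conversely, given the functions, take all pairs $(p,\varepsilon)$ as worlds, with $q$ and $f$ as prescribed. Let $\alpha_{h,i}$ relate the worlds that agree on the first $i$ positions of $I_h$. Given $h,i,b$, split each $\alpha_{h,i-1}$-class into three parts: $X$, where $p_{h,i}=b$ and $\varepsilon=0$; $Y$, where $p_{h,i}=b$ and $\varepsilon=1$; and the rest $Z$. Let $X\cup Z$ be a class of $\delta_{h,i,b}$. All remaining classes are singletons. The tests are passed.

For $t=f(\delta_{h,i,b})$, the set $R_t[w]$ is $X\cup Y\cup Z$, $X\cup Y$ or $X\cup Z$ according as $w$ is in $X$, $Y$ or $Z$. So $R_t$ is symmetric. Since $f\circ f=f$ at each world, every closed term agrees everywhere with a numeral or with such a $t$. So this is an \Lg{S5}{B}-model.
\end{proof}

\subsection{Hintikka's Principle over Equivalence Relations}

\begin{prop}[\cc{2EXPTIME}]\label{prop:2exp}
Every \Lg{S5}{S4}-spectrum is in $\cc{DTIME}(2^{2^{O(n^3)}})$, and one of them is \cc{2EXPTIME}-complete.
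\end{prop}

\begin{proof}
\emph{Upper bound.} We eliminate types in the manner of Pratt \cite{Pratt}. An \emph{extended type} adds to a type $p$ sets $G_\alpha\subseteq\Nm$ and $U_\alpha\subseteq A$ for each $\alpha$, such that
\begin{itemize}
\item $\alpha\in U_\alpha$, and $U_\gamma\subseteq U_\alpha$ for $\gamma\in U_\alpha$;
\item $G_\alpha$ contains every $t\in\Nm$ with $t^p=\alpha$;
\item if $t\in G_\alpha$ and $t^p=\beta$, then $\alpha\in U_\beta$.
\end{itemize}
Put $E\sim_\alpha E'$ iff $E$ and $E'$ have the same $\Gamma_\gamma$, $G_\gamma$ and $U_\gamma$ for all $\gamma\in U_\alpha(E)$. This is an equivalence relation. Suppose $E\sim_\alpha E'$, and $t\in\Nm$ denotes $\alpha$ in $E$ and $\beta$ in $E'$. Then $t\in G_\alpha(E')$, so $U_\alpha(E')\subseteq U_\beta(E')$. Thus the $\beta$-class of $E'$ lies in its $\alpha$-class, and every non-empty set of extended types is an \Lg{S5}{S4}-model.

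Repeatedly delete any $E$ for which some $\psi\in\Psi\setminus\Gamma_\alpha(E)$ is true in all remaining $E'\sim_\alpha E$. Lemma \ref{lem:truth} applies to what is left. Conversely, a world $w$ of an \Lg{S5}{S4}-model has an extended type: let $G_\alpha$ consist of the $t\in\Nm$ that denote $\alpha$ somewhere in $R_\alpha[w]$, and let $U_\alpha=\{\gamma:R_\alpha[w]\subseteq R_\gamma[w]\}$. The third condition is then (Tr). Worlds related by $R_\alpha$ have extended types related by $\sim_\alpha$, so none of these is ever deleted. There are $2^{2^{O(n^3)}}$ extended types, which gives the bound.

\medskip\noindent
\emph{The game.} Doubly exponential time equals alternating exponential space \cite{CKS}. So some \cc{2EXPTIME}-complete problem has the following form. Positions are cyclic words of length $2^m$ over a fixed alphabet, with $m$ polynomial. The letters of the initial word are computable in polynomial time. In each move Refuter chooses a bit $b$, Prover then chooses a bit $c$, and each letter $x_i$ is replaced by $g_{bc}(x_{i-1},x_i,x_{i+1})$, for fixed functions $g_{bc}$. The input is accepted iff Prover can ensure that a letter $\bot$ never occurs.

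\medskip\noindent
\emph{The sentence.} Take five \emph{special} agents $0,\mu_0,\mu_1,\sigma_0,\sigma_1$. The test $\Pi_1$ says that the world is either an \emph{$\alpha$-anchor} for one $\alpha\in\{0,\mu_0,\mu_1\}$ or a \emph{cell}, and that everything below holds. For each pair $(\alpha,\beta)$ of the form $(0,\mu_j)$ or $(\mu_j,\sigma_l)$, a constant $a_{\alpha\beta}$ denotes $\alpha$ at $\alpha$-anchors and $\beta$ elsewhere.

A cell has a side $j\in\{0,1\}$, a move (either \emph{start} or a pair $bc$), an address $i<2^m$, and a window of three letters $\gamma_{-1},\gamma_0,\gamma_1$. A \emph{key} is a pair of an address and a letter, coded as a bit string of fixed length $\ell$. The cell \emph{writes} the key $(i,\gamma)$ on channel $j$. Here $\gamma$ is the $i$-th initial letter if the move is \emph{start}, and $g_{bc}(\gamma_{-1},\gamma_0,\gamma_1)$ otherwise, and we require $\gamma\neq\bot$. Unless the move is \emph{start}, the cell also \emph{denies} on channel $1-j$ all keys $(i+k,\gamma')$ with $k\in\{-1,0,1\}$ and $\gamma'\neq\gamma_k$.

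Writing and denying are implemented by constants $c_0,c_1$ and unary $f_0,f_1$. For a key $s$ put $t_{j,s}=f_{s_\ell}(\cdots f_{s_1}(c_j)\cdots)$. Among the non-special agents reserve a \emph{sink} and four disjoint blocks $E_{j,\alpha}$, with $\alpha\in\{\mu_j,0\}$, of size $O(\ell)$. Suppose a world writes ($\alpha=\mu_j$) or denies ($\alpha=0$) some keys on channel $j$. Then their proper prefixes are laid out in $E_{j,\alpha}$ in a fixed manner, with $c_j$ the empty prefix. The function $f_b$ appends $b$ if the result is another such prefix, and gives $\alpha$ if the result is one of the keys. All other values of $c_0,c_1,f_0,f_1$ are the sink.

So $t_{j,s}$ denotes $\mu_j$ where $s$ is written on channel $j$, denotes $0$ where it is denied there, and denotes a non-special agent elsewhere. Other terms built on $c_j$ never have special values. A term built on a numeral has at most one special value across all worlds, since each block leads to just one special agent. Applying $f_0$ or $f_1$ to $a_{\alpha\beta}$ gives the sink. Hence:
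\begin{itemize}
\item[$(**)$] only the terms $a_{\alpha\beta}$ and $t_{j,s}$ can take two different special values.
\end{itemize}
Finally, $\Pi_1$ requires of a cell:
\begin{enumerate}
\item[(C1)] each $\mu_k$ considers a $\mu_k$-anchor possible, and no $0$-anchor;
\item[(C2)] $\sigma_0$ knows a register holding the side, the move and $\lfloor i/2\rfloor$, and $\sigma_1$ knows one holding the side, the move and $\lceil i/2\rceil$; if $i<2^m-1$, then $\sigma_{i\bmod2}$ considers possible a cell whose address has the other parity;
\item[(C3)] for each $b$ there is $c$ such that $\mu_j$ considers possible a cell with side $1-j$, move $bc$ and address $0$.
\end{enumerate}
The kind of a world, its side and move, the parity of its address and whether that is $0$ are recorded by letters. The test $\Pi_0$ says that the world is a $0$-anchor and that $0$ considers possible a cell with side $0$, move \emph{start} and address $0$.

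\medskip\noindent
\emph{From models to strategies.} Let $C_0$ be the $0$-class of $w_0$. By (Tr) for $a_{0\mu_k}$, the $\mu_k$-classes of a cell in $C_0$ lie in $C_0$. By (C1) and (Tr) for $a_{\mu_k\sigma_l}$, its $\sigma_l$-classes lie in both of its $\mu_k$-classes. So by (C2), a cell with address $0$ starts a \emph{chain} of cells, one for each address, all with the same side, move, $\mu_0$-class and $\mu_1$-class.

Say that a $\mu_j$-class $C\subseteq C_0$ \emph{holds} a word $x$ if every key $(i,x_i)$ is written on channel $j$ by a cell in $C$. By $\Pi_0$, some class holds the initial word. If $C$ holds $x$, no cell $u\in C$ denies a key $(i,x_i)$ on channel $j$. Otherwise (Tr) would give $C_0=R_0[u]\subseteq C$, contradicting (C1). So the cells of $C$ with side $1-j$ and a move $bc$ carry the true windows of $x$. By (C3), for each $b$ there are $c$ and a chain of such cells, and its $\mu_{1-j}$-class holds the next word. No class holds a word containing $\bot$, so Prover wins.

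\medskip\noindent
\emph{From strategies to models.} For each node of the tree of a winning strategy, take a chain of cells with true windows that writes the word at that node. Its side is the depth of the node modulo $2$. Pair consecutive cells by $\sigma_0$ and $\sigma_1$ alternately. For a node with side $j$, form a $\mu_j$-class from its chain, the chains of its two children and a new $\mu_j$-anchor. The first chain also forms a $\mu_1$-class with a new $\mu_1$-anchor. Add one $0$-anchor $w_0$, let $R_0$ be universal, and let all other classes be singletons. The tests are passed.

It remains to check (Tr). Let $wR_\alpha u$, $t^w=\alpha$ and $t^u=\beta$. We may assume that $w\neq u$, $\alpha\neq0$, and $\beta$ is special and different from $\alpha$. Then $\alpha$ is special and neither world is $w_0$. By $(**)$ there are two cases. If $t=a_{\mu_k\sigma_l}$, then one of the worlds is a $\mu_k$-anchor, so $\alpha=\mu_k$ and $\beta=\sigma_l$, and the inclusion holds. If $t=t_{j,s}$, then $s$ is both written and denied on channel $j$ within one $\mu_j$-class. This does not happen, because the windows are true.
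\end{proof}

\subsection{The Classification}

\begin{thm}[Classification]\label{thm:class}
For sentences of the agent sort, with function symbols, and finite sets of agents:
\begin{enumerate}
\item \Lg{T}{T}, \Lg{B}{T}, \Lg{B}{B}, \Lg{S5}{T} and \Lg{S5}{S5} capture \cc{NP};
\item \Lg{S4}{T} captures \cc{PSPACE};
\item \Lg{S4}{S4} captures \cc{EXPSPACE};
\item the spectra of \Lg{S5}{B} lie in \cc{NEXPTIME} and those of \Lg{S5}{S4} in \cc{2EXPTIME}. Each of the two logics has a spectrum complete for its class, but does not capture that class.
\end{enumerate}
\end{thm}

\begin{proof}
Use Theorem \ref{thm:H} and Propositions \ref{prop:np}--\ref{prop:2exp}. The last claim follows from the time hierarchy theorems, since the powers $n^4$ and $n^3$ in Propositions \ref{prop:nexp} and \ref{prop:2exp} do not depend on the sentence.
\end{proof}

Taking $\tau$ empty tells us how consistency can depend on the axiom $\mathbf N$.

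\begin{cor}[Numbers of Agents]
Write positive integers in binary, with $k$ digits. The sets of the form $\{n:\phi\text{ is consistent for }n\text{ agents}\}$, for $\phi$ a sentence of the agent sort, are exactly the sets in
\begin{itemize}
\item $\cc{NTIME}(2^{O(k)})$, for the five logics that capture \cc{NP};
\item $\cc{DSPACE}(2^{O(k)})$, for \Lg{S4}{T};
\item $\cc{DSPACE}(2^{2^{O(k)}})$, for \Lg{S4}{S4}.
\end{itemize}
The last two families are closed under complement, and the third properly includes the second.
\end{cor}

\begin{proof}
Use Proposition \ref{prop:compl}, Theorem \ref{thm:class}, the equality $n^{O(1)}=2^{O(k)}$, and the space hierarchy theorem.
\end{proof}

\section{Knowing Who Revisited}\label{sec:who}

We now return to name formulas, the quantifier-free language in which Hintikka states his principle.

\begin{thm}[Names]\label{thm:names}
Let $n\geq4$. Consistency of name formulas in \Lg{S4}{S4} for $n$ agents is \cc{EXPSPACE}-complete. If $\exists xK_a(x=a)$ is added as an axiom for every constant $a$, the problem is \cc{PSPACE}-complete.
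\end{thm}

\begin{proof}
The first upper bound is Proposition \ref{prop:upper}. For the lower bound, repeat Section \ref{sec:lower} with a formula that depends on the input. The labels and $0,1,2,3$ become constants, and registers become lists of letters. Each test becomes a Boolean circuit of polynomial size with the input built in, written as a formula with a fresh letter for each gate. Then $[\Pi_0]\wedge K_0[\Pi_1]$ is a name formula computable in polynomial time. The proof of Lemma \ref{lem:sound} uses only that cones are closed under their names, so it does not need $0,1,2,3$ to be rigid. In Lemma \ref{lem:complete} we interpret them rigidly, as before.

Now add the knowing-who axioms. Let $\phi$ be a name formula of depth $d$, and let $\kappa$ be the conjunction of the axioms for its constants. We claim that $\phi$ is consistent iff
\[
\phi^+=\phi\wedge(\forall xK_x)^d\kappa
\]
has an \Lg{S4}{T}-model. If $\phi$ is consistent, so is $\phi^+$, and Proposition \ref{prop:compl} applies.

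Conversely, let $\phi^+$ hold at $w_0$. Keep only the worlds within distance $d$ of $w_0$, which preserves the truth of $\phi$ there. Give all constants and function symbols outside $\phi$ the value $0$. By $\kappa$ and reflexivity, $wR_au$ implies $a^u=a^w$ for every constant $a$. So the knowing-who axioms hold everywhere, and each $R_a$ is transitive, as observed in \cite{Achen}. Hence $\phi$ is consistent.

Expanded as in Proposition \ref{prop:pspace}, $\phi^+$ becomes a formula of $\mathbf{S4}_n$ with polynomially many distinct subformulas, so \cite{HM} gives the upper bound. Formulas with a single constant and no equations are consistent iff they are satisfiable in $\mathbf{S4}$, which is \cc{PSPACE}-hard \cite{Ladner}.
\end{proof}

The proviso therefore does more than make $K_ap\to K_aK_ap$ valid. For $n\geq4$, no polynomial-time translation reduces consistency of name formulas without the proviso to consistency with it, or to satisfiability in ordinary multi-agent $\mathbf{S4}$.

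\section{Conclusion}

We have classified the nine logics of knowledge that arise in the agent sort of term-modal logic when $\mathbf B$, $\mathbf 4$ and $\mathbf 5$ are postulated for variables or for all terms. For seven of them the spectra coincide with a standard complexity class. For the other two we have determined the complexity of the hardest spectra. In particular, Hintikka's principle for non-rigid terms keeps the agent sort decidable for each finite number of agents, but raises its expressive power from \cc{PSPACE} to \cc{EXPSPACE}. For name formulas and at least four agents the same jump occurs in the complexity of consistency, and knowing who undoes it. An exact description of the spectra of \Lg{S5}{B} and \Lg{S5}{S4}, and the corresponding classification for logics of belief, remain open.

\end{document}
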